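# Equivalence Tests Yield Characteristic Sets for Polynomial Grammatical Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera (1997) showed that a class of grammars is not identifiable in the limit from polynomial time and data if some of its grammars differ only on very long strings. We prove the converse for every consistency-easy class in which one can test, in probabilistic polynomial time, whether two grammars agree on the strings of a given length and bounded weight. Each such class has a deterministic polynomial time learner that returns a smallest grammar for the target. Its characteristic sets are polynomial in the size of the target and in the length of the strings needed to separate it from grammars of no greater size. In the worst case this is optimal up to a polynomial. No complexity assumption is used. The theorem covers the LR(1) grammars, hence all deterministic context-free languages. It follows that simple deterministic grammars are identifiable from data polynomial in size and thickness, and that deterministic multitape automata and read-once branching programs are identifiable from polynomial time and data.

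**Keywords:** exact identification, grammatical inference, characteristic sets, equivalence problem

## 1. Introduction and related work

In the model of Gold (1978) and de la Higuera (1997), a learner must answer in polynomial time. It must also answer correctly whenever its data include a certain small set, the characteristic set of the target. De la Higuera related this model to the teaching model of Goldman & Mathias (1996) and proved the first negative results for it. These all have the same form: two small grammars agree on all short strings, so one of them needs a long example. Except for simple deterministic grammars, he derived such pairs from the hardness of the equivalence problem.

This raises the opposite question. If equivalence is easy and separating strings are short, is identification always possible? Put differently, when is his necessary condition, polynomial characterisability, also sufficient?

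Positive results have mostly been obtained one class at a time, from a canonical form. Examples are subsequential transducers (Oncina et al., 1993), deterministic linear grammars (de la Higuera & Oncina, 2002) and certain ω-automata (Angluin & Fisman, 2024).

Two general methods are also known. Goldman & Mathias turn a deterministic query learner into a teacher and a learner, but a query learner must first be found. The halving method of Barzdin & Freivalds (1972) needs few examples for any class, but it takes a vote among exponentially many grammars. The theory of non-clashing teaching (Kirkpatrick et al., 2019) likewise counts examples without bounding the learner's time.

For simple deterministic grammars, Ishizaka (1990) gave a query learner whose output need not be simple. Tajima (2013) proved the stack uniform subclass teachable, and argued for thickness as a parameter. For deterministic two-tape automata, Yokomori (1996) gave a query learner with nondeterministic output. We know of no earlier theorem that obtains a polynomial learner from an equivalence test.

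Our teacher writes grammars into one long example. The model permits this, and such coding is discussed by Parekh & Honavar (2000). Coding alone does not solve the problem, because the data may also contain strings that spell other grammars. Exponentially many smaller grammars may each differ from the target on a different string, and the teacher cannot refute them all. We need a rule that decides, for any two grammars, which one must exhibit a string separating them. Each grammar must owe only polynomially many strings, and extra data must not be able to change what the target owes.

We build this rule from the following ingredients. The isolation lemma (Mulmuley et al., 1987) reduces the problem to orienting one-inclusion graphs in the sense of Haussler et al. (1994). We colour the edges by hashing, find a set of colours that no walk can follow, and orient the edges by comparing longest walks. Daskalakis & Golowich (2024) used random walks to orient such graphs in PAC learning. The forbidden colours come from the range avoidance algorithm of Li (2024), which builds on Chen et al. (2024). The idea that an opponent cannot upset an optimal witness comes from symmetric alternation (Russell & Sundaram, 1998).

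Section 2 contains the definitions and the results we quote. Section 3 proves the general theorem. Section 4 applies it to:

- LR(1) grammars and other classes of unambiguous context-free grammars.
- Simple deterministic grammars.
- Deterministic multitape automata.
- Read-once branching programs.

## 2. Definitions

We fix an alphabet Σ = {0, 1, …, |Σ|−1} with at least two letters. Strings are ordered by length and then lexicographically. A *factor* of a string is a block of consecutive letters.

A *representation class* **R** is a set of non-empty binary strings R, each denoting a language L(R) ⊆ Σ\*. We require that R ∈ **R** and x ∈ L(R) be decidable in polynomial time. For a language L of the class, size(L) is the length of its shortest representation. A string *separates* two representations, or two languages, if it belongs to exactly one of the languages.

A *sample* of L is a finite set of strings labelled according to L. Its size is the sum of |x|+1 over its strings. A representation is *compatible* with a sample if it agrees with all the labels. The class is *consistency-easy* if a compatible representation can be found in polynomial time from any sample of one of its languages.

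**Definition 1** (de la Higuera, 1997). A sample CS of L is a *characteristic set* of L for an algorithm **A** if **A** returns a representation of L on every sample of L that includes CS. The class is *identifiable in the limit from polynomial time and data* if some algorithm **A** satisfies both conditions:

1) On every sample of a language of the class, **A** returns a compatible representation in polynomial time.
2) Every language L of the class has a characteristic set for **A** of size polynomial in size(L).

The class is *polynomially characterisable* if each representation can be assigned a polynomial size sample of its language, in such a way that any two inequivalent representations are separated by a string from one of their two samples.

**Definition 2.** The *separation length* σ(L) is the least ℓ such that every other language of the class of size at most size(L) is separated from L by a string of length at most ℓ.

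The argument behind de la Higuera's negative results gives a lower bound.

**Proposition 1.** *Let **A** be any algorithm for which all languages of the class have characteristic sets. For every L, some language of size at most size(L) has no characteristic set of size less than σ(L).*

**Proof:** We may assume σ(L) > 0. Let L′ be a language that attains σ(L), and take characteristic sets of L and L′. If neither contains a separating string, their union is a sample of both languages. On this sample **A** would have to represent both. □

We now state the equivalence test we need. A *weight table* of length r assigns a natural number w(i,a) to each position 1 ≤ i ≤ r and letter a. With a bound t it defines the *ball*

$$B(w,t)=\Big\{x\in\Sigma^r:\ \sum_i w(i,x_i)\le t\Big\}.$$

**Definition 3.** A class is *testable* if the following problem has a probabilistic polynomial time algorithm with error at most 1/3: given R, R′, w and t, with all numbers in unary, does B(w,t) contain a string separating R and R′?

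We close the section with three known results. All of them are unconditional.

**Theorem 1.**

(a) (Mulmuley et al., 1987.) *Give the u elements of a set independent uniform weights in {1, …, M}. In any fixed non-empty family of subsets, the subset of least weight is unique with probability at least 1 − u/M.*

(b) (Li, 2024.) *There are a deterministic polynomial time algorithm V and a polynomial q with the following property. For each Boolean circuit C with more outputs than inputs, there are a string y_C outside the range of C and binary strings π₁, π₂ of length q(|C|) such that*

$$V(C,\pi_1,\pi)=V(C,\pi,\pi_2)=y_C$$

*for every binary string π of that length.*

(c) (Korten, 2021.) *For every sufficiently large s one can construct, in time polynomial in s, a circuit K_s with more outputs than inputs and the following property. From any string outside its range one can compute in polynomial time a list of s-bit strings, on which every circuit of size at most s accepts with a frequency within 1/10 of its true acceptance probability.*

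We call π₁ and π₂ the *certificates* of C. We write Z_s for the list obtained in (c) from the string that (b) assigns to K_s.

## 3. Equivalence tests and characteristic sets

**Theorem 2.** *Let **R** be testable and consistency-easy. There is a deterministic algorithm that satisfies condition 1 of Definition 1, and for which every language L of the class has a characteristic set of size polynomial in size(L) + σ(L). On every sample of L that includes this set, the algorithm returns the first representation of L, which is a shortest one.*

The proof needs three propositions. The first shows that the teacher can convey y_C in a way that no additional data can disturb.

**Proposition 2.** *There is a polynomial time procedure that, given a circuit C and a sample S, returns y_C whenever both certificates of C are factors of strings of S.*

**Proof:** Let P be the set of binary factors of length q(|C|) of strings of S. Look for π ∈ P such that V(C,π,π′) has the same value for all π′ ∈ P, and return that value. The string π₁ qualifies. For any π that qualifies, the value is V(C,π,π₂) = y_C. □

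### Frames

Fix a representation length j ≥ 1 and a string length r ≥ 0. Let M be the least power of two with M ≥ 2r|Σ|. A weight table is *small* if its entries lie in {1, …, M}. Small tables correspond bijectively to binary strings of length r|Σ| log₂M. A *(j,r)-instance* is an instance of the problem of Definition 3 with representations of length j, a table of length r with entries at most rM+1, and t ≤ rM.

Let w be small and t ≤ rM. To ask whether B(w,t) contains a separating string with a given prefix, raise to t+1 the weights of the letters that conflict with the prefix. This is a (j,r)-instance. Depth-first search on prefixes therefore lists the first k separating strings in the ball, or all of them if there are fewer, using O(k(r+1)) such instances.

Choose a polynomial s = s(j,r) large enough for circuits of size s to compute the following functions:

(i) for each (j,r)-instance, the answer of the probabilistic test as a function of its coins;

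(ii) for each pair R, R′ of length j, the function of a small table w that says whether some ball B(w,t) with t ≤ rM contains exactly one separating string.

This is possible for (ii) because the listing procedure decides the property in probabilistic polynomial time, so it has polynomial size circuits (Adleman, 1978).

By (i), a majority vote over Z_s answers every (j,r)-instance correctly. Thus, given Z_s, the listing procedure is deterministic and exact.

A *frame* is a tuple F = (j,r,w,t), where w is the small table coded by a prefix of a member of Z_{s(j,r)} and 0 ≤ t ≤ rM. For given j and r, the number of frames is polynomial in j+r. Frames with the same j are ordered by r, then by position in the list, then by t.

The *graph* G_F has the representations of length j as its vertices. Two vertices are adjacent if B(w,t) contains exactly one string separating them. That string is the *label* of the edge.

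**Proposition 3.** *If two representations of length j are separated by a string of length r, they are adjacent in some frame (j,r,w,t).*

**Proof:** View each separating string of length r as the set of pairs (i,x_i). By Theorem 1(a), for at least half of the small tables the separating string of least weight is unique. Taking t to be its weight shows that function (ii) accepts these tables. Hence it accepts a member of Z_s. □

Two inequivalent representations of the same length *meet* in the first frame in which they are adjacent. We write x(R,R′) for the label of their edge in that frame.

### Critical strings

Fix a frame F = (j,r,w,t) and put N = 2j+1. Let p be the least prime that is at least |Σ| and at least 2(r+1)N⁵. Each triple (a,b,z) of residues modulo p defines a *colouring* of Σ^r with N colours:

$$\gamma(x)=\Big(\big(a\textstyle\sum_i x_i z^i+b\big)\bmod p\Big)\bmod N .$$

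Probabilities and expectations over γ refer to a uniform triple.

For x ≠ x′, the two inner sums agree modulo p for at most r values of z. For any other z, the two residues modulo p are independent and uniform. Hence

$$\Pr_\gamma[\gamma(x)=\gamma(x')]\le \frac rp+\frac{\lceil p/N\rceil}{p}\le\frac1N+\frac1{2N^5}.\tag{1}$$

For each γ, define a circuit C_{F,γ} with 2j inputs and N outputs. Suppose the input is a pair of representations that are separated by at most N strings of B(w,t). Then the output is the indicator vector of the set of colours of those strings. On all other inputs the output is zero. Given Z_s, we build this circuit by a fixed polynomial time construction from the listing procedure.

Let Δ_γ be the set of colours whose indicator vector is the string y_C, for C = C_{F,γ}. The zero vector is in the range of the circuit, so Δ_γ is not empty. List its elements in increasing order as c₀, …, c_{d−1}, and read the indices modulo d.

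Let G be any induced subgraph of G_F and R a vertex of G. Let h_i(R) be the greatest length of a walk in G that starts at R and whose labels have the colours c_i, c_{i+1}, c_{i+2}, … in that order. Then

$$0\le h_i(R)<d.\tag{2}$$

Indeed, a walk of this kind with d edges has d distinct labels, one for each colour of Δ_γ. Within the ball, its endpoints differ on exactly these labels. The circuit would map the pair of endpoints to the indicator vector of Δ_γ, which is outside its range.

Define the *charge* of R on a colour c by

$$f_{R,\gamma}(c)=\begin{cases}h_i(R)-h_{i+1}(R)&\text{if }c=c_i,\\ 1&\text{if }c\notin\Delta_\gamma.\end{cases}$$

The differences sum to zero around the cycle. Together with (2) this gives

$$\sum_c f_{R,\gamma}(c)=N-d\le N-1,\qquad |f_{R,\gamma}(c)|\le N.\tag{3}$$

**Definition 4.** A string x ∈ Σ^r is *critical* for R in G if $\mathbb E_\gamma\, f_{R,\gamma}(\gamma(x))\ge 1$.

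**Proposition 4.** *Let G be an induced subgraph of G_F.*

(a) *The label of every edge of G is critical in G for at least one of its endpoints.*

(b) *Every vertex has at most 2N⁵ critical strings in G.*

(c) *Every vertex R of G_F has a set of at most p³N² vertices, its witnesses, with the following property. If G contains R and its witnesses, then R has the same critical strings in G as in G_F.*

**Proof:** (a) Let x label an edge between R and R′, and fix γ. Suppose first that γ(x) = c_i. Placing this edge in front of a longest walk gives

$$h_i(R)\ge 1+h_{i+1}(R'),\qquad h_i(R')\ge 1+h_{i+1}(R).$$

Adding these inequalities, we obtain

$$f_{R,\gamma}(\gamma(x))+f_{R',\gamma}(\gamma(x))\ge 2 .$$

If γ(x) ∉ Δ_γ, both charges are 1 and the same inequality holds. It therefore holds for every γ, so one of the two expectations is at least 1.

(b) Suppose R has K ≥ 1 critical strings, and let μ_γ(c) be the fraction of them that have colour c. The sum of the μ_γ(c)² is the probability that two independently chosen critical strings have the same colour. So (1) gives

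$$\mathbb E_\gamma\sum_c\Big(\mu_\gamma(c)-\frac1N\Big)^2=\mathbb E_\gamma\sum_c\mu_\gamma(c)^2-\frac1N\le\frac1K+\frac1{2N^5}.$$

This is the calculation of the leftover hash lemma (Impagliazzo et al., 1989). Now average Definition 4 over the critical strings, and apply (3) and the Cauchy–Schwarz inequality:

$$\begin{aligned}1&\le \mathbb E_\gamma\sum_c f_{R,\gamma}(c)\,\mu_\gamma(c)\\ &\le 1-\frac1N+\mathbb E_\gamma\sum_c f_{R,\gamma}(c)\Big(\mu_\gamma(c)-\frac1N\Big)\\ &\le 1-\frac1N+N^{3/2}\Big(\frac1K+\frac1{2N^5}\Big)^{1/2}.\end{aligned}$$

Hence 1/K + 1/(2N⁵) ≥ 1/N⁵, that is, K ≤ 2N⁵.

(c) For each γ and i, choose a walk that attains h_i(R) in G_F. The witnesses are the vertices of these walks. Passing to a subgraph cannot create longer walks, and G retains the chosen ones. So all the numbers h_i(R) are unchanged. □

### The learner

On a sample S of size m, the learner proceeds as follows.

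**Algorithm A**

1) The *candidates* are the representations that occur as factors of strings of S.
2) For each pair R, R′ of candidates of equal length, search the frames with r ≤ m for the one in which they meet. If such a frame F is found, check by membership tests that x(R,R′) separates them.
3) If it does and x(R,R′) is not in S, discard each of R, R′ for which this string is critical. Criticality is computed in the subgraph of G_F induced by all candidates of that length, whether discarded or not.
4) Return the first candidate that is compatible with S and has not been discarded. If there is none, return the compatible representation given by consistency-easiness.

The lists Z_s and the sets Δ_γ are read from S by Proposition 2. Longest walks are computed by dynamic programming. With the true lists and sets, each computation takes time polynomial in m. If S lacks some certificates, the values read may be wrong. We therefore impose the same time bounds in all cases and skip any computation that fails. So **A** always satisfies condition 1 of Definition 1.

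**Proof of Theorem 2:** Let R\* be the first representation of L, and put n = |R\*| and σ = σ(L). Call a frame *relevant* if j ≤ n and r ≤ σ.

For j ≤ n, let W_j be the set of representations of length j that precede R\*. None of them denotes L. For each R ∈ W_j, choose a string e(R) of length at most σ that R misclassifies.

For R, R′ ∈ W_j, say that R′ *dominates* R if one of the following holds:

- R misclassifies e(R′).
- R and R′ meet in a relevant frame and R misclassifies x(R,R′).

Every element dominates itself. Moreover, of any two elements one dominates the other. To see this, suppose that R classifies e(R′) correctly. Then e(R′) separates R and R′, so they meet in a relevant frame by Proposition 3. Exactly one of them misclassifies x(R,R′).

It follows that in a subset of u ≥ 1 elements, some element dominates at least (u+1)/2 of them. Select this element, remove those it dominates, and repeat. As |W_j| ≤ 2^j, we obtain a set D_j ⊆ W_j of at most j+1 elements that together dominate W_j. Call R\* and the members of the sets D_j *protected*.

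The characteristic set consists of the following strings, labelled according to L:

1) The strings e(R′), for R′ in the sets D_j.
2) For each protected R and each relevant frame F with j = |R|, all strings that are critical for R in G_F.
3) One string of length at least σ, formed by concatenating and padding:
   - the protected representations;
   - their witnesses in all relevant frames;
   - the certificates of K_{s(j,r)} for all j ≤ n and r ≤ σ;
   - the certificates of C_{F,γ} for all relevant F and all γ.

There are at most (n+1)² protected representations. The numbers of relevant frames and of their colourings are polynomial in n+σ. By Proposition 4(b) and (c), the whole set has size polynomial in n+σ.

Let S be any sample of L that includes this set. All protected representations are candidates, and m ≥ σ. By Proposition 2, the learner obtains the true lists and the true sets Δ_γ for all relevant frames, so its computations in these frames are exact. By Proposition 4(c) we then have:

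> (∗) In a relevant frame, every string that is critical for a protected representation in the learner's subgraph belongs to S.

*R\* is not discarded.* Let R′ be another candidate of length n. If it is equivalent to R\*, no string passes the check in step 2. Otherwise the two are separated by a string of length at most σ, so they meet in a relevant frame. By (∗), step 3 does not discard R\*.

*No earlier candidate is returned.* Such a candidate R lies in some W_j, and is dominated by some R′ ∈ D_j. If R misclassifies e(R′), it is incompatible with S. Otherwise R and R′ meet in a relevant frame and R misclassifies x = x(R,R′).

If x is in S, then R is again incompatible with S. If x is not in S, then by (∗) it is not critical for R′. By Proposition 4(a), applied to the learner's subgraph, it is critical for R. So R is discarded.

Since R\* is compatible with S, the learner returns R\*. □

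By Proposition 1, the worst-case size of these characteristic sets, over the languages of size at most n, is within a polynomial of the best that any learner can achieve. This includes learners with unlimited time. We also obtain the converse we were looking for.

**Corollary 1.** *For a testable, consistency-easy class the following are equivalent:*

1) *The class is identifiable in the limit from polynomial time and data.*
2) *The class is polynomially characterisable.*
3) *σ(L) is bounded by a polynomial in size(L).*

**Proof:** That 1 implies 2 is Proposition 3 of de la Higuera (1997). Under 2, any two inequivalent representations of length at most n are separated by a string from a sample of size polynomial in n, which gives 3. Theorem 2 shows that 3 implies 1. □

## 4. Polynomially identifiable grammars

We first give two criteria for testability. The second uses the fingerprinting idea of Blum et al. (1980).

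**Proposition 5.** *A class is testable in each of the following cases.*

(a) *Equivalence is decidable in probabilistic polynomial time, and a representation of L(R) ∩ L(A) can be computed in polynomial time from R and a deterministic finite automaton A.*

(b) *Given R and natural numbers y_{i,a} in binary, for 1 ≤ i ≤ r and a ∈ Σ, one can compute in polynomial time*

$$\Phi_R(y)=\sum_{x\in L(R)\cap\Sigma^r}\ \prod_{i=1}^r y_{i,x_i}.$$

**Proof:** (a) The ball B(w,t) is accepted by an automaton with O((r+1)(t+1)) states that records the position and the weight so far. Intersect both representations with it and test equivalence.

(b) For r = 0 use membership. Otherwise let Q be the least power of two with Q ≥ 4r, and choose each z_{i,a} independently and uniformly in {1, …, Q}. Put

$$H=(Q|\Sigma|)^r+1,\qquad y_{i,a}=z_{i,a}H^{w(i,a)}.$$

When Φ_R(y) is written in base H, strings of different weights contribute to different digits, with no carries. The sum of the lowest t+1 digits is therefore

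$$\sum_{x\in L(R)\cap B(w,t)}\ \prod_i z_{i,x_i}.$$

Compute this for R and for R′. As polynomials in z, the two sums have degree at most r, and they are identical exactly when the ball contains no separating string. If they are not identical, their values agree with probability at most r/Q ≤ 1/4 (Schwartz, 1980). □

**Theorem 3.** *Theorem 2 and Corollary 1 hold for every consistency-easy representation class of unambiguous context-free grammars. In particular, one deterministic polynomial time algorithm identifies every deterministic context-free language L by a smallest LR(1) grammar, from a characteristic set polynomial in the size of that grammar and in σ(L).*

**Proof:** Treat the empty string separately and convert the grammar to Chomsky normal form, shortening right-hand sides first. This takes polynomial time and preserves unambiguity.

Let I(A,i,i) be the sum of y_{i,a} over the rules A → a. For i < k put

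$$I(A,i,k)=\sum_{A\to BC}\ \sum_{i\le l<k} I(B,i,l)\,I(C,l+1,k).$$

These numbers have polynomially many bits. For the start symbol S₀, the number I(S₀,1,r) has one term for each derivation tree with r leaves. By unambiguity it equals Φ_R(y), so Proposition 5(b) applies.

LR(1) grammars are unambiguous and generate exactly the deterministic context-free languages (Harrison, 1978). They can be recognised in polynomial time (Hunt et al., 1975). They are consistency-easy, because the right-linear grammar of the prefix tree of the positive strings is LR(1). □

The dependence on σ cannot be removed, as de la Higuera's simple deterministic grammars show. A grammar is *simple deterministic* if its rules have the form A → aα, where α consists of at most two non-terminals and is determined by A and a. His examples have exponentially long shortest strings. We now show that nothing else stands in the way for this class.

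The *thickness* τ(G) of a grammar without useless symbols is the maximum, over its non-terminals, of the length of a shortest terminal string derived from the non-terminal.

**Theorem 4.** *There is a deterministic polynomial time learner that returns simple deterministic grammars, and for which the language of every simple deterministic grammar G has a characteristic set of size polynomial in |G| + τ(G).*

**Proof:** Represent G by its code followed by τ(G) padding symbols. Thickness is computable in polynomial time, so this is a representation class. Its grammars are unambiguous.

The positive strings of a sample of size m form a prefix-free set. Their prefix tree gives a simple deterministic grammar of thickness at most m, so the class is consistency-easy.

By the Appendix, the separation length is polynomial in the padded size. Theorem 3 now applies. □

**Corollary 2.** *The following classes are identifiable in the limit from polynomial time and data, by learners that return a smallest representation:*

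- *Deterministic k-tape automata, for each fixed k.*
- *Read-once branching programs, with no restriction on the order of the variables.*

**Proof:** Both classes are consistency-easy by the prefix tree construction.

An input of a k-tape automaton is written u₁#…u_k#, where # is the endmarker. There are polynomially many ways to place the endmarkers in a string of length r. For each of them, dynamic programming over the state and the k head positions sums the products of the y_{i,a} along accepting runs. Each accepted input has one run, so Proposition 5(b) applies. For fixed k, two inequivalent deterministic k-tape automata differ on an input whose total length is linear in their number of states (Harju & Karhumäki, 1991). Hence σ is polynomial.

A branching program on r variables, with r written in unary, denotes a subset of {0,1}^r. So σ(L) ≤ size(L). If some y_{i,0}+y_{i,1} is zero, then Φ_R(y) = 0. Otherwise Φ_R(y) is the product of these sums times the acceptance probability when the variables are set independently, with probabilities proportional to y. Since no path reads a variable twice, this probability is computed in one pass over the program.

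Theorem 2 completes the proof in both cases. □

## 5. Conclusion

For testable, consistency-easy classes, the length of separating strings determines the worst-case amount of data needed, up to a polynomial. Requiring the learner to run in polynomial time costs nothing further. To prove such a class identifiable, one needs no canonical form and no query learner. An equivalence test on balls and a bound on separating strings are enough.

The result has limits. The polynomials have high degree. We do not compute the characteristic sets in polynomial time, so in the terms of Goldman & Mathias the teaching is semi-polynomial. The sets also contain a coded string that natural data would hardly supply. The theorem thus describes exactly what the definition demands of these classes, but it does not give a practical algorithm.

Two questions remain. Can the test on balls be replaced by any polynomial time procedure that finds a separating string? And can deterministic context-free grammars be identified from sets of comparable size that contain no coded string?

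## Appendix

The following bound is a version, for languages, of a bound of Jančar (2013) for normed processes. We include a proof along the same lines.

*Two inequivalent simple deterministic grammars, with v non-terminals altogether and thickness at most τ, are separated by a string of length at most τ(2v²+1).*

This is clear if one language is empty. Otherwise take the disjoint union of the grammars. Each string α of non-terminals generates a non-empty prefix-free language. Let ‖α‖, its *norm*, be the length of its shortest string. Reading a letter a from Aα gives βα if A → aβ is a rule. If there is no such rule it gives ⊥, which has empty language and infinite norm.

Let δ(α,β) be the length of a shortest separating string, or ∞ if there is none. Define the *excess*

$$\varepsilon(\alpha,\beta)=\delta(\alpha,\beta)-\min(\|\alpha\|,\|\beta\|)\ \ge 0.$$

It is 0 when the norms differ. For strings of non-terminals we have

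$$\delta(\eta\alpha,\eta\beta)=\delta(\alpha\eta,\beta\eta)=\delta(\alpha,\beta)+\|\eta\|.\tag{4}$$

The identity for ηα and ηβ holds because L(η) is prefix-free. For αη and βη, every separating string consists of a string separating α and β followed by a string of L(η). Conversely, let y be a shortest string separating α and β, say y ∈ L(α), and let z be a shortest string of L(η). If yz were in L(βη), a proper prefix of y would lie in L(β). By minimality of y it would also lie in L(α), which is impossible.

For non-terminals A, B with ‖A‖ ≥ ‖B‖, let η be the result of reading from A a fixed shortest string of B. Call (A,Bη) a *basic pair* if η ≠ ⊥ and ‖Bη‖ = ‖A‖. There are at most v² basic pairs.

We claim that every positive finite excess ε(α,β) is the excess of a basic pair. The norms of α and β are equal, and we use induction on this norm. Write α = Aα′ and β = Bβ′, with ‖A‖ ≥ ‖B‖. The pair (A,Bη) is basic, since otherwise a shortest string of β would separate α and β.

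Put θ = Bηα′, which has the same norm as α. By (4),

$$\varepsilon(\alpha,\theta)=\varepsilon(A,B\eta),\qquad \varepsilon(\theta,\beta)=\varepsilon(\eta\alpha',\beta').$$

Reading the fixed shortest string of B takes (α,β) to (ηα′,β′). Hence ε(α,β) ≤ ε(θ,β).

A string that separates two of α, β, θ separates exactly two of the three pairs. So the least of the three excesses is attained at least twice. Therefore ε(α,β) equals ε(A,Bη) or ε(ηα′,β′). In the second case the induction hypothesis applies, and the claim follows.

Finally, read a shortest separating string from the two start symbols, one letter at a time, until the excess is 0. Each letter lowers δ by 1 and raises the smaller norm by at most 2τ−1. So each letter lowers the excess by at most 2τ. By the claim, at most v² distinct positive values occur on the way. The initial excess is therefore at most 2τv². Since the initial norms are at most τ, the bound follows. □
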